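\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\hT}{\widehat{\mathbb{T}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oV}{\overline{V}}
\newcommand{\amax}{A_{\max}}

\title{On a Short Proof of the Sample Complexity\\ of Stage-Based V-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao, Yang, Zhang and Ba\c{s}ar showed that stage-based V-learning finds an $\varepsilon$-approximate coarse correlated equilibrium of a general-sum Markov game in $O(H^5S\amax\iota/\varepsilon^2)$ episodes, where $\iota$ is a single logarithm. We give a short, self-contained proof with the original step sizes, bonuses and failure probability. Earlier analyses construct an auxiliary sequence of pessimistic value estimates and invoke a high-probability bandit regret theorem. We remove the first and replace the second with an inequality about a single round. The only probabilistic tools are Markov's inequality and Hoeffding's lemma. One further calculation gives the corresponding theorem for correlated equilibria.
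\end{abstract}

\section{Introduction}

In a Markov game with many agents, there are too many joint actions to try them all. V-learning avoids doing so. Each agent keeps one optimistic value and one bandit learner for every step and state, and it never looks at the actions of the others. The stage-based version of \citet{mao} is particularly easy to describe: the value is an average over a block of visits, and the bandit learner restarts with each block.

The analysis is longer than the algorithm suggests. A bandit regret theorem and a concentration inequality first justify the bonus. The value of the output policy is then bounded from below by a pessimistic sequence, which plays no part in choosing actions and needs its own induction. Finally, the distance between the optimistic and pessimistic sequences is summed over the stages. This paper shows that much of that work can be left out.

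\medskip
\noindent\textbf{Contributions.}
We reprove Theorem~1 of \citet{mao} on coarse correlated equilibria (CCE), together with their Theorem~2 on correlated equilibria (CE). There are three simplifications.
1) \emph{There are no pessimistic estimates.} The value of the output policy from index $k$ onward is determined before episode $k$ starts. It can therefore be evaluated on the same samples as the optimistic value, and subtracting the two gives the error recursion directly.
2) \emph{There is no bandit regret theorem.} A one-round inequality (Lemma~\ref{lem:round}) compares the realized payoff with the expected payoff of a deviation, which is exactly what optimism requires. It replaces the exponential-weights regret bound, two concentration bounds for the loss estimates, and one use of Azuma's inequality. The same lemma serves for CCE and for CE.
3) \emph{There are no sums over stages.} The $t$-th visit to a state is charged an error proportional to $1/\sqrt t$, even in the first stage. No geometric series or burn-in condition appears.

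\medskip
\noindent\textbf{Related Work.}
V-learning and its certified output policy are due to \citet{bai}. Guarantees in general-sum games were obtained by \citet{song}, \citet{jin21} and \citet{maobasar}, using bandit bounds for weighted regret. \citet{mao} removed the weights by adopting the stages of \citet{zhang}. Theirs is the simplest earlier proof that we know. All four analyses use pessimistic estimates, as do the recent stage-based analyses of \citet{huanga,huangb}.

Several of our ingredients are borrowed. Optimism, the regrouping that costs a factor $1+1/H$, and the summation of $1/\sqrt t$ come from \citet{jin18} and \citet{zhang}. Comparing an optimistic estimate with a true value is usual for the policy actually played during learning \citep{jin18,liu}. Here we make that comparison for the certified policy, whose value recursion already appears in \citet{mao}. Implicit exploration is due to \citet{kocak}. Lemma~\ref{lem:round} merges the elementary estimates in the Exp3-IX analysis of \citet{neu} into a single exponential moment, and we claim no new bandit rate. The CE learner uses the reduction of \citet{blum}. For high-probability analyses of that reduction with implicit exploration, see \citet{jin21} and \citet{huangpan}.

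\section{Preliminaries}\label{sec:prelim}

A Markov game has $N$ agents, a horizon $H$, and a state space $\mathcal S$ of size $S$. Agent $i$ has an action space $\mathcal A_i$ of size $A_i$, and $\amax=\max_iA_i$. An episode begins at $s_1\sim\rho$. At step $h$, the agents see $s_h$ and choose a joint action $\bm a_h$. Agent $i$ receives $r_{h,i}(s_h,\bm a_h)\in[0,1]$, and the next state is $s_{h+1}\sim P_h(\cdot\mid s_h,\bm a_h)$.

Learning lasts for $K$ episodes, which are indexed by superscripts. We write $\avg_{j\in B}$ for the average over a finite set $B$, and the empty average is $0$. For $p\in(0,1]$, we put
\[
\iota=\log(2NS\amax KH/p).
\]

\noindent\textbf{Policies and deviations.}
A correlated policy $\pi$ may depend on the history and on shared randomness. Let $V^\pi_{1,i}(\rho)$ be the expected total reward of agent $i$ under $\pi$. In an \emph{independent deviation}, agent $i$ instead chooses its actions from the history $(s_1,\bm a_1,\dots,s_h)$ and its private randomness. In a \emph{strategy modification}, it uses the same information to choose a map $\psi:\mathcal A_i\to\mathcal A_i$ at each step, and it plays $\psi(a)$ when $\pi$ recommends $a$. In both cases the other agents follow $\pi$.

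\begin{definition}
A correlated policy $\pi$ is an $\varepsilon$-approximate CCE if no agent $i$ can obtain expected total reward above $V^\pi_{1,i}(\rho)+\varepsilon$ by an independent deviation. It is an $\varepsilon$-approximate CE if no agent can do so by a strategy modification.
\end{definition}

Taking $\rho$ to be a point mass gives the guarantees for a fixed initial state. Our modifications include those of \citet{mao}, in which $\psi$ depends only on $(h,s_h)$.

\section{Stage-Based V-Learning in General-Sum Markov Games}

This section describes the algorithms and states their guarantees. The complete proofs are in the appendices.

\subsection{Learning CCE}\label{sec:cce}

For each pair $(h,s)$, the episodes $k$ with $s_h^k=s$ are split into consecutive blocks, called \emph{stages}, of lengths
\[
n_1=H,\qquad n_{m+1}=\lfloor(1+1/H)n_m\rfloor .
\]
Let $B_h^k(s)\subseteq[k-1]$ be the last stage of $(h,s)$ completed before episode $k$, or the empty set if there is none. Algorithm~1 of \citet{mao} consists of the following two rules for each agent $i$.

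\medskip
\noindent\textbf{Value update.}
Set $\oV^k_{H+1,i}=0$. If $B=B_h^k(s)$ is empty, then $\oV^k_{h,i}(s)=H-h+1$. Otherwise,
\begin{equation}\label{eq:update}
\oV^k_{h,i}(s)=\min\Big\{H-h+1,\ \avg_{j\in B}\big[r_{h,i}(s,\bm a_h^j)+\oV^j_{h+1,i}(s^j_{h+1})\big]+b_{|B|}\Big\},
\end{equation}
where $b_n=6H\sqrt{A_i\iota/n}$.

\medskip
\noindent\textbf{Policy update.}
The agent keeps a distribution $\mu=\mu_{h,i}(\cdot\mid s)$, which is reset to uniform at the start of each stage of $(h,s)$. In a stage of prescribed length $n$, it uses $\eta=\sqrt{\iota/(A_in)}$ and $\gamma=\eta/2$. On a visit in episode $j$, it draws $a\sim\mu$ independently of the other agents and computes
\begin{equation}\label{eq:loss}
\ell=\frac{H-h+1-r_{h,i}(s,\bm a_h^j)-\oV^j_{h+1,i}(s^j_{h+1})}{H}\in[0,1],
\qquad x=\frac{\eta\ell}{\mu(a)+\gamma}.
\end{equation}
It then multiplies $\mu(a)$ by $e^{-x}$ and renormalizes. We write $\mu^j_{h,i}$ for the distributions held at the start of episode $j$.

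\medskip
\noindent\textbf{Output policy.}
The policy $\bar\pi$ first draws a shared index $k_0$ uniformly from $[K]$. At step $h$, it draws a shared index $k_h$ uniformly from $B_h^{k_{h-1}}(s_h)$, and the agents play independently from $\mu^{k_h}_{h,i}(\cdot\mid s_h)$. If that set is empty, they finish the episode with an arbitrary fallback policy.

\begin{remark}
This is the policy whose value recursion is analyzed in Appendix~C of \citet{mao}. Their pseudocode prints the action line above the resampling line and specifies no fallback. We use the order in their recursion, which is also the order in \citet{jin21} and \citet{huanga,huangb}.
\end{remark}

\begin{theorem}[CCE]\label{thm:cce}
Let $K\ge1$ and $p\in(0,1]$. With probability at least $1-p$, the policy $\bar\pi$ is an $\varepsilon$-approximate CCE for
\[
\varepsilon=56\sqrt{H^5S\amax\iota/K}.
\]
In particular, $K=O(H^5S\amax\iota/\varepsilon^2)$ episodes suffice for any given accuracy $\varepsilon$.
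\end{theorem}

The proof is in Appendix~\ref{app:cce}. It uses the two elementary lemmas of Appendix~\ref{app:lemmas}.

\subsection{Learning CE}\label{sec:ce}

For CE, the stages, the rule \eqref{eq:update} and the output policy stay the same. The parameters become
\[
b_n=11HA_i\sqrt{\iota/n},\qquad \eta=\gamma=\sqrt{\iota/n}.
\]
At each $(h,s)$, the agent now keeps a distribution $q(\cdot\mid c)$ on $\mathcal A_i$ for every $c\in\mathcal A_i$. These are reset to uniform at the start of each stage. The agent plays the stationary distribution $\mu$, defined by $\mu(\cdot)=\sum_c\mu(c)q(\cdot\mid c)$. After playing $a$, it computes $x$ from \eqref{eq:loss}. For every $c$, it then multiplies $q(a\mid c)$ by $e^{-\mu(c)x}$ and renormalizes $q(\cdot\mid c)$. This is the CE algorithm in Appendix~D of \citet{mao}, with the loss estimate as written in their no-swap-regret subroutine.

\begin{theorem}[CE]\label{thm:ce}
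Let $K\ge1$ and $p\in(0,1]$. With probability at least $1-p$, the output policy of this algorithm is an $\varepsilon$-approximate CE for
\[
\varepsilon=96\sqrt{H^5S\amax^2\iota/K}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ce}.

\section{Concluding Remarks}

The equilibrium guarantees of stage-based V-learning follow from two inequalities per stage. One shows that no deviation earns more than the optimistic estimate. The other shows that the output policy earns almost as much as that estimate. Neither requires an auxiliary value estimate or a separate regret analysis. We have not improved the order of the bounds, and we have not treated the policy gradient results of \citet{mao} for potential games, which concern a different algorithm.

\begin{thebibliography}{99}
\small

\bibitem[Bai et al.(2020)]{bai}
Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. In \emph{NeurIPS}, 2020.

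\bibitem[Blum and Mansour(2007)]{blum}
A. Blum and Y. Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Huang et al.(2026a)]{huanga}
S. Huang, Y. Mu, and G. Chen. Decentralized MARL for coarse correlated equilibrium in aggregative Markov games. arXiv:2603.27575, 2026.

\bibitem[Huang et al.(2026b)]{huangb}
S. Huang, Y. Mu, G. Chen, and Q. Jia. Exploiting aggregate feedback for decentralized equilibrium learning in Markov games. arXiv:2611.22762, 2026.

\bibitem[Huang and Pan(2023)]{huangpan}
Z. Huang and J. Pan. A near-optimal high-probability swap-regret upper bound for multi-agent bandits in unknown general-sum games. In \emph{UAI}, 2023.

\bibitem[Jin et al.(2018)]{jin18}
C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In \emph{NeurIPS}, 2018.

\bibitem[Jin et al.(2021)]{jin21}
C. Jin, Q. Liu, Y. Wang, and T. Yu. V-learning---A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

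\bibitem[Koc\'ak et al.(2014)]{kocak}
T. Koc\'ak, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.

\bibitem[Liu et al.(2026)]{liu}
J. Liu, H. Luo, Z. Zhang, and L. J. Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.

\bibitem[Mao and Ba\c{s}ar(2021)]{maobasar}
W. Mao and T. Ba\c{s}ar. Provably efficient reinforcement learning in decentralized general-sum Markov games. arXiv:2110.05682, 2021.

\bibitem[Mao et al.(2022)]{mao}
W. Mao, L. F. Yang, K. Zhang, and T. Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. In \emph{ICML}, 2022. arXiv:2110.05707.

\bibitem[Neu(2015)]{neu}
G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

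\bibitem[Song et al.(2021)]{song}
Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184, 2021.

\bibitem[Zhang et al.(2020)]{zhang}
Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:lemmas}

The first lemma is the standard Chernoff argument. We state it for a random set of times because a stage is such a set.

\begin{lemma}\label{lem:markov}
Let $(\F_j)$ be a filtration, and let $B\subseteq[K]$ be a random set with $\{j\in B\}\in\F_j$. Let $X_j$ and $\xi_j\in[0,H]$ be $\F_{j+1}$-measurable.
\begin{enumerate}
\item[(a)] If $\E[e^{X_j}\mid\F_j]\le1$ on $\{j\in B\}$, then $\Pr(\sum_{j\in B}X_j>z)\le e^{-z}$.
\item[(b)] For fixed $n$, the probability that $|B|=n$ and $\avg_{j\in B}(\xi_j-\E[\xi_j\mid\F_j])>H\sqrt{\iota/n}$ is at most $e^{-2\iota}$.
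\end{enumerate}
\end{lemma}

\begin{proof}
The tower property gives $\E\exp(\sum_{j\in B}X_j)\le1$, so (a) follows from Markov's inequality. Hoeffding's lemma states that $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2H^2/8}$ for $\xi\in[0,H]$. For (b), apply (a) with $\lambda=4\sqrt{\iota/n}/H$, $X_j=\lambda(\xi_j-\E[\xi_j\mid\F_j])-2\iota/n$ and $z=2\iota$.
\end{proof}

The second lemma contains all that we need about bandits.

\begin{lemma}[One round]\label{lem:round}
Let $0<\eta\le\min\{1,2\gamma\}$. Let $\mu$ and $\nu$ be distributions on $A$ actions, with $\mu$ positive. Let $a\sim\mu$, let $\ell\in[0,1]$ be random with $\bar\ell(c)=\E[\ell\mid a=c]$, and put $x=\eta\ell/(\mu(a)+\gamma)$. If
\begin{equation}\label{eq:Y}
Y\le\nu(a)x+\mu(a)(e^{-x}-1),
\end{equation}
then $X=\frac14\big[Y+\eta(\ell-\langle\nu,\bar\ell\rangle)-2\eta\gamma A\big]$ satisfies $\E e^X\le1$.
\end{lemma}

\begin{proof}
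We have $\mu(a)x=\eta\ell-\gamma x\le2\gamma$ and $e^{-x}-1\le-x+x^2/2$. Hence $\mu(a)(e^{-x}-1)\le-\eta\ell+2\gamma x$. Put $u=\eta\ell(\nu(a)+2\gamma)/4$, so that $0\le u\le\gamma$. Then
\[
\frac{Y+\eta\ell}{4}\le\frac{u}{\mu(a)+\gamma}\le\frac{u}{\mu(a)+u}\le\log\Big(1+\frac{u}{\mu(a)}\Big).
\]
Exponentiating and taking expectations gives
\[
\E e^{(Y+\eta\ell)/4}\le1+\frac\eta4\sum_c\bar\ell(c)\big(\nu(c)+2\gamma\big)
\le\exp\Big(\frac{\eta\langle\nu,\bar\ell\rangle+2\eta\gamma A}{4}\Big).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:cce}}\label{app:cce}

We consider one agent $i$ at a time and drop its subscript, so that $A=A_i$. Let $\F_h^j$ be the history of learning up to and including the observation of $s_h^j$. For a function $f$ on $\mathcal S$, define the sampled and expected backups
\[
\hT_h^jf=r_h(s_h^j,\bm a_h^j)+f(s^j_{h+1}),\qquad
\T_h^jf=\E_{\bm a,s'}\big[r_h(s_h^j,\bm a)+f(s')\big],
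\]
where $\bm a\sim\prod_{i'}\mu^j_{h,i'}(\cdot\mid s_h^j)$ and $s'\sim P_h(\cdot\mid s_h^j,\bm a)$. Define $\T_h^{j,c}f$ like $\T_h^jf$, but with agent $i$ playing the action $c$.

Let $V_h^k(s)$ be the expected reward that $\bar\pi$ collects from step $h$ onward, given $k_{h-1}=k$ and $s_h=s$, not counting any reward of the fallback policy. Thus
\begin{equation}\label{eq:value}
V^k_{H+1}=0,\qquad V_h^k(s)=\avg_{j\in B_h^k(s)}\T_h^jV^j_{h+1}\in[0,H-h+1].
\end{equation}
The indices only move backward in time. So $V_h^k$, just like $\oV_h^k$, \emph{is determined by the episodes before $k$}. This is the fact that makes pessimistic estimates unnecessary. We put
\[
\Delta_h^k=\max\{\oV_h^k-V_h^k,\,0\},\qquad \delta_h^k=\Delta_h^k(s_h^k)\in[0,H].
\]

\begin{lemma}\label{lem:event}
With probability at least $1-p$, the following hold for every agent, every action $c$, every pair $(h,s)$ and every completed stage $B$ of $(h,s)$, where $n=|B|$:
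\begin{align}
\avg_{j\in B}\T_h^{j,c}\oV^j_{h+1}&\le\avg_{j\in B}\hT_h^j\oV^j_{h+1}+b_n,\label{eq:dev}\\
\avg_{j\in B}\hT_h^jV^j_{h+1}&\le\avg_{j\in B}\T_h^jV^j_{h+1}+H\sqrt{\iota/n},\label{eq:follow}\\
\avg_{k\in[K]}\langle\rho,\Delta_1^k\rangle&\le\avg_{k\in[K]}\delta_1^k+H\sqrt{\iota/K}.\label{eq:init}
\end{align}
\end{lemma}

\begin{proof}
Fix $i,h,s,c$ and $m\le K$. Let $B$ be the $m$-th stage of $(h,s)$, whether or not it is completed, and let $n=n_m$. Then $\{j\in B\}\in\F_h^j$.

If $\eta>1$, then $b_n=6HA\eta>H$ and \eqref{eq:dev} is trivial. Otherwise, consider a visit $j\in B$ that updates $\mu$ to $\mu^+$, before any reset. The quantity
\[
Y_j=\log\frac{\mu(c)}{\mu^+(c)}=\bm 1\{a=c\}\,x+\log\big(1+\mu(a)(e^{-x}-1)\big)
\]
satisfies \eqref{eq:Y} with $\nu$ the point mass at $c$. Since the stage starts from the uniform distribution, telescoping gives $\sum_{j\in B}Y_j\ge-\log A$. Apply Lemma~\ref{lem:round} conditionally on $\F_h^j$, and then Lemma~\ref{lem:markov}(a) with $z=\iota$. Except with probability $e^{-\iota}$,
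\[
\eta\sum_{j\in B}\big(\ell_j-\bar\ell_j(c)\big)\le4\iota+\log A+2\eta\gamma An\le6\iota=\eta nb_n/H.
\]
By \eqref{eq:loss}, $H(\ell_j-\bar\ell_j(c))=\T_h^{j,c}\oV^j_{h+1}-\hT_h^j\oV^j_{h+1}$. This proves \eqref{eq:dev} when the stage is completed.

Because $V^j_{h+1}$ is $\F_h^j$-measurable, $\xi_j=\hT_h^jV^j_{h+1}$ has conditional mean $\T_h^jV^j_{h+1}$. So \eqref{eq:follow} follows from Lemma~\ref{lem:markov}(b). So does \eqref{eq:init}, on taking $B=[K]$ and $\xi_k=H-\delta_1^k$ and conditioning on the episodes before $k$. Since $e^{-\iota}\le1/2$, the total failure probability is at most
\[
NSHK(\amax e^{-\iota}+e^{-2\iota})+Ne^{-2\iota}\le p/2+p/4+p/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cce}]
Fix a run of the algorithm on which the inequalities of Lemma~\ref{lem:event} hold.

\medskip
\noindent\emph{Step 1: No deviation earns more than $\oV$.}
Fix an independent deviation from $\bar\pi$. Condition on the play up to $s_h=s$ and on the indices $k_0,\dots,k_{h-1}$, with $k_{h-1}=k$. We show by backward induction on $h$ that the deviator's expected remaining reward is at most $\oV_h^k(s)$.

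That reward is at most $H-h+1$, which settles the cases $h=H+1$ and $B_h^k(s)=\emptyset$. Otherwise, the deviator's action $c$ is independent of the new index $k_h$ and of the other agents' actions. Given $c$, the induction hypothesis bounds the reward by $\avg_{j\in B_h^k(s)}\T_h^{j,c}\oV^j_{h+1}$. By \eqref{eq:dev}, this is at most the second entry of the minimum in \eqref{eq:update}, which completes the induction.

The deviator therefore earns at most $\avg_k\langle\rho,\oV_1^k\rangle$. Following $\bar\pi$ earns at least $\avg_k\langle\rho,V_1^k\rangle$, because rewards are nonnegative. By \eqref{eq:init}, the gain from deviating is at most
\begin{equation}\label{eq:gain}
\avg_{k\in[K]}\delta_1^k+H\sqrt{\iota/K}.
\end{equation}

\noindent\emph{Step 2: $\oV$ is close to $V$ on average.}
Put $\beta=7\sqrt A$, so that $b_n+H\sqrt{\iota/n}\le\beta H\sqrt{\iota/n}$. Suppose that episode $k$ makes the $t$-th visit to $(h,s_h^k)$, and let $B=B_h^k(s_h^k)$. We claim that
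\begin{equation}\label{eq:rec}
\delta_h^k\le\avg_{j\in B}\delta^j_{h+1}+\beta H\sqrt{5H\iota/t}.
\end{equation}
If $B$ is empty, then $t\le H$, and the last term exceeds $H$ because $\iota\ge\log2$. Otherwise, let $B$ be the $m$-th stage. Subtract \eqref{eq:value} from \eqref{eq:update} and use \eqref{eq:follow}. The sampled rewards cancel, and we get
\[
(\oV_h^k-V_h^k)(s_h^k)\le\avg_{j\in B}\,(\oV^j_{h+1}-V^j_{h+1})(s^j_{h+1})+\beta H\sqrt{\iota/n_m}.
\]
Since $n_l\ge H$, we have $n_l\le2H\lfloor n_l/H\rfloor=2H(n_{l+1}-n_l)$ for every $l$. Hence
\[
t\le\sum_{l<m}n_l+n_m+n_{m+1}\le2Hn_m+3n_m\le5Hn_m,
\]
and \eqref{eq:rec} follows on taking positive parts.

Now sum \eqref{eq:rec} over $k$. Each episode $j$ lies in exactly one stage $B$ at step $h$. It is used, with weight $1/|B|$, only by the episodes of the next stage, and there are at most $(1+1/H)|B|$ of these. Also, if $(h,s)$ is visited $K_s$ times in all, then $\sum_s\sum_{t\le K_s}t^{-1/2}\le2\sum_s\sqrt{K_s}\le2\sqrt{SK}$. Therefore
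\[
\sum_k\delta_h^k\le\Big(1+\frac1H\Big)\sum_k\delta^k_{h+1}+2\beta\sqrt{5H^3SK\iota}.
\]
We have $\delta^k_{H+1}=0$ and $\sum_{h=0}^{H-1}(1+1/H)^h\le(e-1)H$. As $2\sqrt5(e-1)<7.7$ and $\beta\ge7$, the quantity \eqref{eq:gain} is at most
\[
(7.7\beta+1)\sqrt{H^5S\iota/K}\le8\beta\sqrt{H^5S\iota/K}\le56\sqrt{H^5S\amax\iota/K}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:ce}}\label{app:ce}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
We keep the notation of Appendix~\ref{app:cce}. Fix an agent, a pair $(h,s)$, its $m$-th stage $B$ with $n=n_m$, and a map $\psi:\mathcal A_i\to\mathcal A_i$. Let $\nu_j$ be the law of $\psi(a)$ for $a\sim\mu^j_{h,i}(\cdot\mid s)$. In place of \eqref{eq:dev}, we show that a completed stage satisfies
\begin{equation}\label{eq:swap}
\avg_{j\in B}\sum_c\nu_j(c)\,\T_h^{j,c}\oV^j_{h+1}\le\avg_{j\in B}\hT_h^j\oV^j_{h+1}+b_n.
\end{equation}
If $\eta>1$, this is trivial because $b_n=11HA\eta>H$. Otherwise, for a visit $j\in B$ that updates $q$ to $q^+$, put
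\[
Y_j=\sum_c\log\frac{q(\psi(c)\mid c)}{q^+(\psi(c)\mid c)}
=\nu_j(a)x+\sum_c\log\big(1+q(a\mid c)(e^{-\mu(c)x}-1)\big).
\]
Convexity gives $e^{-\mu(c)x}-1\le\mu(c)(e^{-x}-1)$, and stationarity gives $\sum_c\mu(c)q(a\mid c)=\mu(a)$. So $Y_j$ satisfies \eqref{eq:Y} with $\nu=\nu_j$. The distribution $\mu$ is positive because $q$ is, and telescoping gives $\sum_{j\in B}Y_j\ge-A\log A$. Apply Lemma~\ref{lem:round}, and then Lemma~\ref{lem:markov}(a) with $z=A\iota$. Except with probability $e^{-A\iota}$,
\[
\eta\sum_{j\in B}\big(\ell_j-\langle\nu_j,\bar\ell_j\rangle\big)\le4A\iota+A\log A+2\eta\gamma An\le7A\iota\le\eta nb_n/H,
\]
which gives \eqref{eq:swap}. A union bound over the $A^A$ maps $\psi$ costs $(Ae^{-\iota})^A\le Ae^{-\iota}$. Lemma~\ref{lem:event} thus holds with \eqref{eq:swap} in place of \eqref{eq:dev}.

Step~1 of the proof of Theorem~\ref{thm:cce} now applies to strategy modifications. Indeed, the map $\psi$ used at step $h$ is chosen before $k_h$ is drawn. Given $\psi$ and $k_h=j$, the modified action has law $\nu_j$ and is independent of the other agents' actions. The induction hypothesis therefore bounds the remaining reward by the left side of \eqref{eq:swap}. Step~2 applies with $\beta=12A$, and it bounds the gain by $8\beta\sqrt{H^5S\iota/K}\le96\sqrt{H^5S\amax^2\iota/K}$.
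\end{proof}

\end{document}
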